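# A first-moment proof of the error bound for Huber-approximated quantile regression with grouped variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sherwood and Li (2022, Theorem 2) bound the estimation error of group lasso quantile regression when the check loss is replaced by a Huber approximation. This paper gives an elementary proof of that theorem with its original constants. The main step is to subtract a weighted group norm from the empirical process before taking the supremum. The symmetrized supremum then has an exponentially small mean, so Markov's inequality gives the required probability. The proof needs no bound on the score, no cone lemma, no peeling and no concentration theorem for suprema.

**Keywords:** quantile regression; group lasso; Huber loss; offset Rademacher process

## 1 Introduction

We study the error of a penalized estimator of a conditional quantile when the predictors come in groups and few groups are active. Belloni and Chernozhukov (2011) obtained error bounds for quantile regression with the lasso, and Kato (2011) treated the group lasso. Sherwood and Li (2022) carried Kato's argument over to a differentiable Huber approximation of the loss. Their proof has two probabilistic stages. A tail bound for the score, taken from Kato (2011), confines the error to an approximate cone. The empirical process on that set is then controlled by symmetrization, the exponential form of the comparison theorem of Ledoux and Talagrand (1991), and a Bernstein-type inequality for Rademacher vectors. Dedieu (2019) also proceeds in two stages, for general Lipschitz losses.

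The most economical alternative known to us is that of van de Geer (2008, 2013), which works on a single event. It bounds an expected supremum over a ball of the penalty norm, applies a concentration theorem of Bousquet or Massart, and localizes by convexity or peeling. Alquier et al (2019) and Chinot et al (2020) develop localization for general penalties.

The proof given here differs in three ways. First, the group norm is subtracted inside the supremum instead of defining the set over which the supremum is taken. Markov's inequality then replaces the concentration theorem. Second, only the first-moment form of contraction is needed, and its proof is one display. Third, the resulting bound holds on a whole Euclidean sphere, so the estimator never has to be placed in a cone.

The ingredients have precedents. The contraction argument with an additive term is in Meir and Zhang (2003). Expected suprema of a process minus a penalty appear in the risk hull method of Cavalier and Golubev (2006) and the offset complexity of Liang et al (2015). Soft-thresholded sums like ours occur in Chandrasekaran et al (2012), and the Gaussian integral is used as in Hsu et al (2012). The symmetrization is classical (van der Vaart and Wellner, 1996), as is the reduction to a sphere (Hjort and Pollard, 1993). The curvature calculation on the cone follows Belloni and Chernozhukov (2011) and Kato (2011), and second-order smoothing bias is familiar from Tan et al (2022). Our contribution is the combination, and each of these steps is proved below.

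Section 2 states the deviation bound and the theorem, Section 3 concludes, and Section 4 contains the proofs.

### 1.1 Notation

A vector $\mathbf u\in\mathbb R^{p+1}$ has blocks $\mathbf u_g\in\mathbb R^{d_g}$ for $g=0,\dots,G$. Block $0$ is the intercept, so $d_0=1$, and $\mathbf e_0$ is its coordinate vector. We write $\|\cdot\|$ for the Euclidean or spectral norm, $(z)_+=\max(z,0)$ and $d_{\min}=\min_{g\ge1}d_g$.

## 2 Method

Let $(y_i,\mathbf x_i)$, $i=1,\dots,n$, be independent copies of $(y,\mathbf x)$, where $x_0=1$ and
$$y=\mathbf x^\top\boldsymbol\beta^*+\epsilon,\qquad P(\epsilon<0\mid\mathbf x)=\tau\in(0,1).$$
Suppose $\boldsymbol\beta^*_g=\mathbf 0$ for $g>q$, and put $d^*=\sum_{g=1}^q d_g$. The check loss is $\rho_\tau(z)=z[\tau-I(z<0)]$. For $\gamma>0$, let $h_\gamma(z)$ equal $z^2/(2\gamma)$ if $|z|\le\gamma$ and $|z|-\gamma/2$ otherwise, and let $h^\tau_\gamma(z)=h_\gamma(z)+(2\tau-1)z$. The estimator $\hat{\boldsymbol\beta}$ is any minimizer of
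$$H(\boldsymbol\beta)=\frac1{2n}\sum_{i=1}^n h^\tau_\gamma(y_i-\mathbf x_i^\top\boldsymbol\beta)+\lambda\sum_{g=1}^G\sqrt{d_g}\,\|\boldsymbol\beta_g\|.$$

### 2.1 Deviation bound

**Condition 1** $E[\mathbf x_g\mathbf x_g^\top]=I_{d_g}$ for every $g$.

Let $\hat\Sigma_g=n^{-1}\sum_i\mathbf x_{ig}\mathbf x_{ig}^\top$, let $\Omega_0$ be the event that $\|\hat\Sigma_g-I_{d_g}\|\le1/2$ for all $g$, and let $\kappa=1-P(\Omega_0)$. Define
$$\ell_i(\mathbf u)=\tfrac12\left[h^\tau_\gamma(\epsilon_i-\mathbf x_i^\top\mathbf u)-h^\tau_\gamma(\epsilon_i)\right],\qquad L_n=\frac1n\sum_{i=1}^n\ell_i,\qquad L=EL_n,\qquad \nu=L-L_n.$$

**Lemma 1** *Assume Condition 1 and let $\delta,t>0$. Put $r_g=2\sqrt{d_g+t}$ and $\mathcal B=\{\mathbf u:\max_{g\ge0}\|\mathbf u_g\|\le\delta\}$. With probability at least $1-4\kappa-4(G+1)e^{-t}$,*
$$\sqrt n\,\nu(\mathbf u)\le\delta+\sum_{g=0}^G(2r_g+1)\|\mathbf u_g\|\qquad\text{for all }\mathbf u\in\mathcal B.\tag{1}$$

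A unit vector $\mathbf v$ has $\sum_{g\ge0}\|\mathbf v_g\|\ge1$. Thus (1) gives, for all unit $\mathbf v$,
$$\frac{\nu(\delta\mathbf v)}{\delta}\le\sum_{g=0}^G w_g\|\mathbf v_g\|,\qquad w_g=\frac{4\sqrt{d_g+t}+2}{\sqrt n}.\tag{2}$$
The right side has the same form as the penalty, so the two can be compared group by group.

### 2.2 Error bound

Write
$$a(\mathbf v)=\sum_{g=1}^q\sqrt{d_g}\|\mathbf v_g\|,\qquad b(\mathbf v)=\sum_{g>q}\sqrt{d_g}\|\mathbf v_g\|,\qquad \mathcal K=\{\mathbf v:b(\mathbf v)\le3a(\mathbf v)\}.$$
All constants in the next two conditions are positive.

**Condition 2** Given $\mathbf x$, the error has a density with $f(0\mid\mathbf x)\ge c_f$, and $|f'(\cdot\mid\mathbf x)|\le C_f'$ on an interval $J$ centered at zero.

**Condition 3** For every unit $\mathbf v\in\mathcal K$, with $m=\{E(\mathbf x^\top\mathbf v)^2\}^{1/2}$,
$$\phi_{\min}\le m\le\phi_{\max},\qquad E|\mathbf x^\top\mathbf v|^3\le\frac{c_f\,m^3}{C_f'\phi_{\max}C_r}.$$

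These three conditions follow from Conditions 1 and 3–5 of Sherwood and Li (2022), with the same constants. They define $\phi_{\min}$, $\phi_{\max}$ and $C_r$ by extrema over the unit vectors of $\{b\le3a+\gamma/\lambda\}$. That set contains $\mathcal K$, whether or not the intercept is counted in $a$. Their Condition 2 and their upper bound on the density are not needed.

**Theorem 1** (Sherwood and Li, 2022, Theorem 2) *For $C_1,C_2,C_3>0$, set*
$$\lambda=\frac{2(4\sqrt2+C_2)}{\sqrt n}+2C_3\sqrt{\frac{\log G}{nd_{\min}}},\qquad \delta^*=\frac{4\sqrt{d^*+1}+1}{\sqrt n}\left(16\sqrt{10}\,C_1\sqrt{\frac{\log G}{d_{\min}}}+8\sqrt3\right),$$
$$\delta=\frac3{c_f\phi_{\min}^2}\left[\max\left(\delta^*,\sqrt{8\phi_{\max}^2/n}\right)+\lambda\left(\sqrt{d^*}+\tfrac12\right)\right].$$
*If Conditions 1–3 hold, $\gamma<\lambda\delta$ and $\delta<C_r$, then $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|\le\delta$ with probability at least*
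$$1-2e^{-C_2^2/2}-16G^{1-C_3^2/128}-64G^{1-C_1^2}-4\kappa.$$

The original statement leaves the size of $J$ implicit. Its proof uses the derivative bound at all values of $\delta\mathbf x^\top\mathbf v$ with $\mathbf v\in\mathcal K$ a unit vector. We take $J$ to contain either those values or the interval $[-c_f/C_f',c_f/C_f']$. Any neighborhood meets the second alternative once $C_f'$ is chosen large enough.

Some convention of this kind is necessary. Take $\tau=1/2$, $n$ odd and bounded predictors, and let the density be flat on a tiny interval around zero with the remaining mass far away. With probability near one, the intercept derivative of $H$ is then nonzero throughout the ball of radius $\delta$ about $\boldsymbol\beta^*$.

## 3 Conclusion

The error bound reduces to one expectation, followed by a deterministic check that the objective on a sphere exceeds its value at the center. When $q\ge1$ the proof also gives a smaller failure probability,
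$$4\kappa+4(G+1)G^{-\min(C_1^2,\,C_3^2/128)}.$$
Lemma 1 uses only the Lipschitz property of the loss, so it also applies to the check, hinge and logistic losses.

## 4 Supplemental material

### Proof of Lemma 1

The derivative of $h^\tau_\gamma/2$ lies in $[\tau-1,\tau]$, so
$$\ell_i(\mathbf 0)=0,\qquad|\ell_i(\mathbf u)-\ell_i(\mathbf u')|\le|\mathbf x_i^\top(\mathbf u-\mathbf u')|.\tag{3}$$
Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the data, and let $E_\sigma$ average over them. Put
$$N(\mathbf u)=\sum_{g=0}^Gr_g\|\mathbf u_g\|,\qquad Z=\sup_{\mathbf u\in\mathcal B}\left\{\frac1{\sqrt n}\sum_i\sigma_i\ell_i(\mathbf u)-N(\mathbf u)\right\},\qquad\boldsymbol\xi=\frac1{\sqrt n}\sum_i\sigma_i\mathbf x_i.$$
Taking $\mathbf u=\mathbf 0$ shows that $Z\ge0$.

*Step 1: remove the loss.* For any bounded function $\Phi$ on $\mathcal B$, (3) gives
$$\begin{aligned}\sup(\Phi+\ell_i)+\sup(\Phi-\ell_i)&\le\sup_{\mathbf u,\mathbf u'}\left\{\Phi(\mathbf u)+\Phi(\mathbf u')+|\mathbf x_i^\top(\mathbf u-\mathbf u')|\right\}\\&=\sup_{\mathbf u}\{\Phi(\mathbf u)+\mathbf x_i^\top\mathbf u\}+\sup_{\mathbf u}\{\Phi(\mathbf u)-\mathbf x_i^\top\mathbf u\}.\end{aligned}$$
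The equality holds because $\mathbf u$ and $\mathbf u'$ can be interchanged. Apply this to $\sqrt nZ$ for $i=1,\dots,n$ in turn, with $\Phi$ collecting all terms but the $i$th. Each $\ell_i(\mathbf u)$ is replaced by $\mathbf x_i^\top\mathbf u$, and the supremum then separates over the groups:
$$E_\sigma Z\le E_\sigma\sup_{\mathbf u\in\mathcal B}\{\boldsymbol\xi^\top\mathbf u-N(\mathbf u)\}=\delta\sum_{g=0}^GE_\sigma(\|\boldsymbol\xi_g\|-r_g)_+.\tag{4}$$

*Step 2: bound the mean.* On $\Omega_0$, the inequality $\cosh z\le e^{z^2/2}$ gives
$$E_\sigma e^{\boldsymbol\theta^\top\boldsymbol\xi_g}\le e^{\boldsymbol\theta^\top\hat\Sigma_g\boldsymbol\theta/2}\le e^{3\|\boldsymbol\theta\|^2/4}.$$
Averaging over a centered Gaussian $\boldsymbol\theta$ with covariance $I_{d_g}/2$ yields $E_\sigma e^{\|\boldsymbol\xi_g\|^2/4}\le2^{d_g}$. For $z\ge r\ge2$ we have $2(z-r)\le e^{z-r}\le e^{(z^2-r^2)/4}$. Each expectation in the sum in (4) is therefore at most $2^{d_g}e^{-d_g-t}/2\le e^{-t}/2$. By Markov's inequality,
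$$P(Z>\delta/2)\le\kappa+(G+1)e^{-t}.\tag{5}$$

*Step 3: symmetrize.* Let $\ell_i'$ and $L_n'$ come from an independent copy of the sample. Given an original sample for which (1) fails, fix a $\mathbf u$ at which it fails and put $S=\sum_{g\ge0}\|\mathbf u_g\|$. By (3), Condition 1 and Minkowski's inequality, $\sqrt nL_n'(\mathbf u)$ has variance at most $E(\mathbf x^\top\mathbf u)^2\le S^2$.

The one-sided Chebyshev inequality gives $\sqrt n(L_n'-L)(\mathbf u)\ge-S$ with probability at least $1/2$. In that case $\sqrt n(L_n'-L_n)(\mathbf u)>\delta+2N(\mathbf u)$. Hence
$$\tfrac12P\{(1)\text{ fails}\}\le P\left(\sup_{\mathbf u\in\mathcal B}\left\{\frac1{\sqrt n}\sum_i(\ell_i'-\ell_i)(\mathbf u)-2N(\mathbf u)\right\}>\delta\right).$$
Multiplying the $i$th summand by $\sigma_i$ does not change the law of this supremum. It is then bounded by a sum of two variables, each distributed as $Z$. So (1) fails with probability at most $4P(Z>\delta/2)$, and (5) finishes the proof. □

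### A result for the proof of Theorem 1

Put $R(\mathbf u)=E[\rho_\tau(\epsilon-\mathbf x^\top\mathbf u)-\rho_\tau(\epsilon)]$ and $\Delta=c_f\phi_{\min}^2\delta/3$. For a unit vector $\mathbf v$, write
$$Q=\sum_{g\ge1}\|\mathbf v_g\|,\qquad s=(|v_0|-Q)_+\in[0,1].$$
Thus $s$ measures how far the intercept dominates the other blocks.

**Lemma 2** *Assume Conditions 1–3 and $\delta<C_r$.*

*(i) Every unit $\mathbf v$ has $R(\delta\mathbf v)\ge\Delta\delta s^2$. If also $\mathbf v\in\mathcal K$, then $R(\delta\mathbf v)\ge\Delta\delta$.*

*(ii) $L\ge R-\gamma/4$. If $\gamma\le2\Delta\delta/3$, then $L\ge R-\gamma/20$.*

*Proof.* Condition 3 at $\mathbf e_0$ gives $\phi_{\min}\le1\le\phi_{\max}$ and $\delta<C_r\le c_f/C_f'$. Under either convention for $J$, we have $[-\delta,\delta]\subset J$.

(i) Define an even convex function by $\psi(0)=\psi'(0)=0$ and $\psi''(z)=(c_f-C_f'|z|)_+I(z\in J)$. The function $z\mapsto E[\rho_\tau(\epsilon-z)-\rho_\tau(\epsilon)\mid\mathbf x]$ has value and slope zero at the origin, and its second derivative is $f(z\mid\mathbf x)\ge\psi''(z)$. Hence $R(\mathbf u)\ge E\psi(\mathbf x^\top\mathbf u)$. Also
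$$\psi(z)\ge c_fz^2/2-C_f'|z|^3/6$$
on $J$, and everywhere if $J\supset[-c_f/C_f',c_f/C_f']$.

For unit $\mathbf v\in\mathcal K$, Condition 3 gives $C_f'\delta E|\mathbf x^\top\mathbf v|^3\le c_fm^2$. Therefore $R(\delta\mathbf v)\ge c_f\delta^2m^2/3\ge\Delta\delta$. For any unit $\mathbf v$, Condition 1 gives $|E\mathbf x^\top\mathbf v|\ge s$. Jensen's inequality then yields $R(\delta\mathbf v)\ge\psi(\delta s)\ge c_f\delta^2s^2/3\ge\Delta\delta s^2$.

(ii) We have $h_\gamma^\tau/2=\rho_\tau+k-\gamma/4$, where $k(z)=(\gamma-|z|)_+^2/(4\gamma)$. Since $0\le k\le\gamma/4$, it follows that $L\ge R-Ek(\epsilon)\ge R-\gamma/4$.

On $[-\delta,\delta]$ we have $|f(z\mid\mathbf x)-f(0\mid\mathbf x)|\le C_f'|z|\le f(0\mid\mathbf x)|z|/\delta$. Integrating the resulting lower bound on the density shows that $f(0\mid\mathbf x)\le1/\delta$, and so $\Delta\le1/3$. If $\gamma\le2\Delta\delta/3$, then $\gamma\le2\delta/9$ and $f\le11/(9\delta)$ on $[-\gamma,\gamma]$. As $\int k=\gamma^2/6$, we get $Ek(\epsilon)\le11\gamma/243<\gamma/20$. □

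### Proof of Theorem 1

For unit $\mathbf v$, let $D(\mathbf v)=[H(\boldsymbol\beta^*+\delta\mathbf v)-H(\boldsymbol\beta^*)]/\delta$. It suffices to show that $D(\mathbf v)>0$ for all unit $\mathbf v$, because convexity then gives $H(\boldsymbol\beta)>H(\boldsymbol\beta^*)$ whenever $\|\boldsymbol\beta-\boldsymbol\beta^*\|\ge\delta$. With $a=a(\mathbf v)$ and $b=b(\mathbf v)$, the triangle inequality gives
$$D(\mathbf v)\ge\frac{L(\delta\mathbf v)-\nu(\delta\mathbf v)}\delta+\lambda(b-a).\tag{6}$$

*Constants.* Take $t=\min(C_1^2,C_3^2/128)\log G$. The failure probability allowed by the theorem is at least $2e^{-C_2^2/2}+16Ge^{-t}+4\kappa$. We may therefore assume $16Ge^{-t}<1$, which forces $G\ge2$ and $t>3$. Split $\lambda=\lambda_1+\lambda_2$ with $\lambda_2=2C_2/\sqrt n$. For $g\ge1$,
$$\lambda_1\sqrt{nd_g}\ge8\sqrt2\left(\sqrt{d_g}+2\sqrt t\right)\ge10\left(\sqrt{d_g+t}+\sqrt{1+t}+1\right).$$
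The second inequality holds at $(d_g,t)=(1,3)$, and the difference of its sides increases in both variables. Thus
$$w_0+w_g\le0.4\,\lambda_1\sqrt{d_g}\le0.4\,\lambda\sqrt{d_g}\qquad(g\ge1).\tag{7}$$

Assume $q\ge1$; the intercept-only model is treated at the end. Since $w_0\le w_1$ and $w_g^2\le25(d_g+t)/n$,
$$\sum_{g=0}^qw_g^2\le\frac{50d^*}n\left(1+\frac t{d_{\min}}\right)\le(\delta^*)^2.\tag{8}$$
Moreover $\Delta\ge\delta^*+\lambda(\sqrt{d^*}+1/2)\ge3\lambda/2$, so $\gamma<\lambda\delta\le2\Delta\delta/3$. On the event of Lemma 1, (2), (6) and Lemma 2(ii) give
$$D(\mathbf v)\ge\frac{R(\delta\mathbf v)}\delta-\frac\lambda{20}+\lambda(b-a)-\sum_{g=0}^Gw_g\|\mathbf v_g\|.$$

*Directions with $b\le3a$.* By (7), $\lambda b$ covers the terms of the sum with $g>q$. By Cauchy–Schwarz and (8), the other terms total at most $\delta^*$, and $a\le\sqrt{d^*}$. Lemma 2(i) gives
$$D(\mathbf v)\ge\Delta-\lambda/20-\lambda\sqrt{d^*}-\delta^*>0.$$

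*Directions with $b>3a$.* Here $b-a\ge(a+b)/2$. Put $\Lambda=\lambda\sqrt{d_{\min}}$. Then $\lambda\le\Lambda\le\Delta$ and $\lambda(a+b)\ge\Lambda Q$. Applying (7) to a smallest group gives $w_0\le0.2\Lambda$. Since $|v_0|\le s+Q$, (7) also gives
$$\sum_{g=0}^Gw_g\|\mathbf v_g\|\le0.2\Lambda s+0.4\lambda(a+b).$$
Finally, $1\le\sqrt{(s+Q)^2+Q^2}\le s+\sqrt2Q$, so $Q\ge0.7(1-s)$. By Lemma 2(i),
$$D(\mathbf v)\ge\Lambda\left(s^2-0.05-0.2s+0.1Q\right)\ge\Lambda\left(s^2-0.27s+0.02\right)>0,$$
because $0.27^2<0.08$. This proves the theorem for $q\ge1$.

*The intercept-only model.* When $q=0$ we center the process at $\pm\delta\mathbf e_0$. Both families $\ell_i(\pm\delta\mathbf e_0+\mathbf u)-\ell_i(\pm\delta\mathbf e_0)$ satisfy (3). Apply Steps 1 and 2 of the proof of Lemma 1 to each family, and Step 3 to the larger of the two suprema. Outside an event of probability at most $4\kappa+8(G+1)e^{-t}$, inequality (1) then holds for both signs with $\nu(\pm\delta\mathbf e_0+\mathbf u)-\nu(\pm\delta\mathbf e_0)$ in place of $\nu(\mathbf u)$.

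Each $\ell_i(\pm\delta\mathbf e_0)$ lies in a fixed interval of length $\delta$, so Hoeffding's inequality gives $P\{\nu(\pm\delta\mathbf e_0)>\delta z\}\le e^{-2nz^2}$ for $z>0$. Hence both values $\nu(\pm\delta\mathbf e_0)$ are at most $\delta\lambda_2/4$, except with probability at most $2e^{-C_2^2/2}$. The total failure probability is within the allowance.

From $|v_0|\le1\le v_0^2+Q^2$ we get $1-|v_0|\le Q$ and $1\le s^2+2Q$. Use the center nearer to $\delta\mathbf v$. These two inequalities and (7) give
$$\frac{\nu(\delta\mathbf v)}\delta\le\frac{\lambda_2}4+\frac{s^2}{\sqrt n}+\sum_{g\ge1}(w_0+w_g)\|\mathbf v_g\|\le\frac{\lambda_2}4+\delta^*s^2+0.4\lambda_1b.$$
Now $a=0$ and $b\ge Q$, and Lemma 2 gives $L(\delta\mathbf v)/\delta\ge(\delta^*+\lambda/2)s^2-\lambda/4$. By (6) and $s^2+2Q\ge1$,
$$D(\mathbf v)\ge\lambda_1\left(\tfrac12s^2+0.6Q-\tfrac14\right)+\lambda_2\left(\tfrac12s^2+Q-\tfrac12\right)\ge\frac{\lambda_1}{20}>0.\qquad\square$$
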